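# Splitting Theorem and Bounds for Disjoint Target Set Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the threshold model a vertex $v$ of a (directed) graph turns active when $t(v)$ of its in-neighbors are active. A *perfect target set* is a set of seeds from which all $n$ vertices turn active. By averaging over permutations, Ackerman, Ben-Zwi and Wolfovitz found one of size at most $\sum_v t(v)/(d(v)+1)$, where $d$ is the in-degree. We ask whether several campaigns can run on one network if nobody may be a seed twice.

We show that threshold functions $t_1,\dots,t_k$ have pairwise disjoint perfect target sets whenever $t_1+\dots+t_k\le d+1$ at every vertex. Every greedy selection finds such sets, even inside a prescribed perfect target set for the sum. In this range the minimum size of a perfect target set is therefore superadditive in the thresholds. If $t_i\le\alpha_i(d+1)$ and $\sum_i\alpha_i\le1$, the disjoint sets can be given sizes at most $\lceil\alpha_in\rceil$. If $kt\le d+1$, the vertices split into $k$ perfect target sets for $t$ whose sizes differ by at most one. If we only assume $t_i\le d+1$, a vertex need be a seed at most $\lceil\sum_it_i(v)/(d(v)+1)\rceil$ times. All these sets can be found in polynomial time. Finally, for thresholds $\lfloor\rho d\rfloor$ with $0<\rho\le1$, we show that the worst ratio, over digraphs, of the minimum perfect target set to the minimum feedback vertex set is $1/\lfloor1/\rho\rfloor$.

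## 1 Introduction

A viral marketing campaign hands free samples to a few members of a social network and relies on their influence to reach the rest [12]. Suppose that several unrelated products are launched in the same network, and that each person will promote at most one of them. The campaigns spread independently, but they compete for seeds.

Formally, let $G=(V,E)$ be a digraph on $n$ vertices, and let $d(v)$ be the in-degree of $v$. A *threshold function* is a map $t:V\to\{0,1,2,\dots\}$. A set is *$t$-closed* if it contains every vertex $v$ that has at least $t(v)$ in-neighbors in it. The set $\langle S\rangle_t$ of vertices eventually activated by $S$ is the smallest $t$-closed superset of $S$. We call $S$ *$t$-perfect* if $\langle S\rangle_t=V$, and write $m(t)$ for the minimum size of such a set. Inequalities between functions are meant at every vertex.

Ackerman, Ben-Zwi and Wolfovitz [1] (see also Reichman [15]) order the vertices at random and seed every $v$ that is preceded by fewer than $t(v)$ in-neighbors. For $t\le d+1$ this gives

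$$m(t)\le\sum_{v\in V}\frac{t(v)}{d(v)+1},\tag{1}$$

and conditional expectations find a set of at most this size in polynomial time. A weighted version appears in [8], and the undirected extremal graphs are determined in [9].

The bound says that a campaign needs only a $t(v)/(d(v)+1)$ share of each vertex $v$. It is natural to ask whether campaigns whose shares add up to at most one can really divide the vertices among themselves.

**Disjoint Target Set Selection:**

**Input:** A digraph $G=(V,E)$ with threshold functions $t_1,\dots,t_k$.

**Problem:** Find pairwise disjoint sets $S_1,\dots,S_k\subseteq V$ such that each $S_i$ is $t_i$-perfect.

For two campaigns, a permutation and its reverse suffice; Khoshkhah, Soltani and Zaker [13] use this device for majority thresholds. For three campaigns, one might classify each vertex by its rank among its in-neighbors, but the middle class need not be perfect. On an even cycle with thresholds $1$ it can be empty.

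The closest earlier results concern the complementary problem, in which the *complements* of the perfect sets partition $V$. These are partitions into degenerate subgraphs [3, 4, 5, 6]. Chang and Lyuu [7] found such a partition into $k+1$ parts for the thresholds $kd/(k+1)$ in digraphs. The two problems coincide when there are two parts, and we know of no earlier general result on three or more disjoint perfect target sets. If activation must finish in one round, we get the domatic number, where a logarithmic loss is unavoidable [10].

Our first contribution is that the disjoint sets exist whenever $t_1+\dots+t_k\le d+1$, and cliques show that this condition is best possible. No coordination is needed: the campaigns may take seeds in any order, provided none takes a vertex that it would activate anyway. They may even be confined to an arbitrary $(t_1+\dots+t_k)$-perfect set. It follows that

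$$m(t_1+t_2)\ge m(t_1)+m(t_2)\qquad\text{whenever } t_1+t_2\le d+1 .$$

We then control the sizes. If $kt\le d+1$, every $kt$-perfect set, and in particular $V$, splits into $k$ $t$-perfect sets whose sizes differ by at most one. This is an analogue for target sets of the Hajnal–Szemerédi theorem on equitable colorings [11]. If $t_i\le\alpha_i(d+1)$ and $\sum_i\alpha_i\le1$, there are disjoint $t_i$-perfect sets of sizes at most $\lceil\alpha_in\rceil$. Thus, for constant thresholds of sum at most $d+1$ in a $d$-regular graph, disjoint sets meet all the bounds (1) at once, up to rounding.

When the shares add up to more than one, and each is at most one, we show that each vertex needs to be used only as often as its total share, rounded up. This statement contains both (1) and the greedy bound for partitions into degenerate subgraphs.

Finally, splitting gives upper bounds of a new kind. Thresholds $t\le d$ in an undirected graph satisfy $m(t)\le\tau$, where $\tau$ is the vertex cover number [13]. For $t\le d/k$ we obtain $\tau/k$. For bipartite $d$-regular graphs and a constant threshold dividing $d$, this improves (1) by a factor of $2d/(d+1)$ and is tight. In digraphs, vertex covers are replaced by feedback vertex sets, and for the thresholds $\lfloor\rho d\rfloor$ the best factor is the step function $1/\lfloor1/\rho\rfloor$.

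**Organization.** Section 2 proves the splitting theorem. Section 3 bounds the sizes of the disjoint sets and then treats overlapping sets. Section 4 compares target sets with feedback vertex sets. Digraphs are finite and have no loops or parallel edges. An undirected edge is a pair of opposite edges. We freely use that $\langle S\rangle_t$ is computable in polynomial time, and that it can only grow when $S$ grows or $t$ decreases.

## 2 A Splitting Theorem for Target Sets

We begin with a pigeonhole argument. It has exactly one unit of slack, which we spend on removing one seed.

**Lemma 2.1.** *Let $t_1+t_2\le d+1$, and let $R$ be a $(t_1+t_2)$-perfect set. For every partition $R=X\cup\{r\}\cup Y$ we have $r\in\langle X\rangle_{t_1}$ or $r\in\langle Y\rangle_{t_2}$.*

*Proof.* Put $U=\langle X\rangle_{t_1}\cup\langle Y\rangle_{t_2}$. A vertex $v\notin U$ has at most $t_1(v)-1$ in-neighbors in the first set and at most $t_2(v)-1$ in the second. Hence

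$$\text{every } v\notin U \text{ has at most } t_1(v)+t_2(v)-2 \text{ in-neighbors in } U.\tag{2}$$

It follows that $U\cup\{r\}$ is $(t_1+t_2)$-closed. It contains $R$, so it equals $V$. Thus all the $d(r)\ge t_1(r)+t_2(r)-1$ in-neighbors of $r$ lie in $U$, and (2) gives $r\in U$. ∎

Call a set *$t$-frugal* if it has an ordering $v_1,\dots,v_p$ in which $v_j\notin\langle\{v_1,\dots,v_{j-1}\}\rangle_t$ for every $j$. For example, an inclusion-minimal $t$-perfect set is $t$-frugal in every ordering. The next lemma resembles Ore's observation [14] that, in a graph without isolated vertices, the complement of a minimal dominating set is dominating.

**Lemma 2.2.** *Let $t_1+t_2\le d+1$, let $R$ be $(t_1+t_2)$-perfect, and let $I\subseteq R$ be $t_1$-frugal. Then $R\setminus I$ is $t_2$-perfect.*

*Proof.* Let $v_1,\dots,v_p$ be a frugal ordering of $I$, and put $R_j=R\setminus\{v_1,\dots,v_j\}$. Apply Lemma 2.1 with $X=\{v_1,\dots,v_{j-1}\}$, $r=v_j$ and $Y=R_j$. Frugality rules out the first alternative, so $v_j\in\langle R_j\rangle_{t_2}$. Therefore $\langle R_j\rangle_{t_2}=\langle R_{j-1}\rangle_{t_2}$ for every $j$, and $\langle R_p\rangle_{t_2}=\langle R\rangle_{t_2}=V$. ∎

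Consider the following procedure, in which all choices are arbitrary.

**Greedy Selection in $R$:** Start with $S_1=\dots=S_k=\emptyset$. While there are an index $i$ and a vertex $r\in R\setminus(S_1\cup\dots\cup S_k)$ with $r\notin\langle S_i\rangle_{t_i}$, add $r$ to $S_i$.

**Theorem 2.3.** *Let $t_1+\dots+t_k\le d+1$, and let $R$ be $(t_1+\dots+t_k)$-perfect; for instance, $R=V$. Every execution of Greedy Selection in $R$ ends with pairwise disjoint sets such that each $S_i$ is $t_i$-frugal and $t_i$-perfect.*

*Proof.* The sets are disjoint and frugal by construction. Fix $i$, and remove from $R$ the sets $S_j$, $j\ne i$, one after another. By Lemma 2.2, what remains at each stage is perfect for the sum of the remaining threshold functions. So the final remainder $R'$ is $t_i$-perfect. It consists of $S_i$ and the unused vertices of $R$. Since the procedure has stopped, $R'\subseteq\langle S_i\rangle_{t_i}$, and hence $\langle S_i\rangle_{t_i}=V$. ∎

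Supersets of perfect sets are perfect, so the unused vertices can be distributed arbitrarily to give a partition of $R$. Taking $R$ of minimum size gives the following.

**Corollary 2.4.** *If $t_1+\dots+t_k\le d+1$, then $m(t_1+\dots+t_k)\ge m(t_1)+\dots+m(t_k)$.*

In particular, the size of a smallest contagious set for $r$-neighbor bootstrap percolation is superadditive in $r$, up to the minimum degree plus one.

**Remark.** In $K_n$, a perfect set for a constant threshold $t_i\le n$ needs $t_i$ vertices. So disjoint perfect sets exist there only if $\sum_it_i\le n=d+1$.

For connected regular graphs of degree at least three, excluding cliques gains one more unit, as in Brooks' theorem. We use a theorem of Borodin [5] and of Bollobás and Manvel [4]. Let $G$ be a connected undirected graph of maximum degree $d\ge3$, other than $K_{d+1}$, and let $f_1,f_2$ be positive integers with $f_1+f_2=d$. Then $V$ has a partition $V_1\cup V_2$ in which each $G[V_i]$ is $(f_i-1)$-degenerate.

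**Corollary 2.5.** *Let $G\ne K_{d+1}$ be a connected $d$-regular undirected graph, with $d\ge3$, and let $2\le r\le d$. Then $G$ has $\lfloor(d+2)/r\rfloor$ pairwise disjoint $r$-perfect sets.*

*Proof.* If $G[U]$ is $j$-degenerate, then $U$ has an ordering in which each vertex has at most $j$ later neighbors, so $V\setminus U$ is $(d-j)$-perfect. Take $f_1=d+1-r$ and $f_2=r-1$. Then $V_2$ is $r$-perfect and $V_1$ is $(d+2-r)$-perfect. By Theorem 2.3, $V_1$ contains $\lfloor(d+2-r)/r\rfloor$ disjoint $r$-perfect sets. ∎

## 3 Bounds for Disjoint Target Sets

Greedy Selection may produce sets of very different sizes. To balance them we use a discrete intermediate value argument.

Let $R$ be $t$-perfect. For an ordering $\sigma$ of $R$, let $F(\sigma)$ consist of those $r\in R$ that are not activated by the set of their predecessors in $\sigma$. By induction on its length, every prefix $P$ of $\sigma$ satisfies $\langle P\cap F(\sigma)\rangle_t=\langle P\rangle_t$. So $F(\sigma)$ is $t$-frugal and $t$-perfect. In particular, every perfect set contains a frugal perfect set.

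**Lemma 3.1.** *Suppose that $R$ contains $t$-frugal $t$-perfect sets $I$ and $I'$. For every integer $q$ with $|I|\le q\le|I'|$, it contains a $t$-frugal $t$-perfect set of size exactly $q$. Given frugal orderings of $I$ and $I'$, such a set can be found in polynomial time.*

*Proof.* If $\sigma$ begins with a frugal ordering of $I$, then $F(\sigma)=I$. Choose $\sigma'$ for $I'$ in the same way, and transform $\sigma$ into $\sigma'$ by at most $\binom{|R|}{2}$ swaps of consecutive vertices. A swap changes the set of predecessors of the two swapped vertices only. The one that moves later can only leave $F$, and the one that moves earlier can only enter it. Thus $|F|$ changes by at most one in each swap, and it takes the value $q$. ∎

**Theorem 3.2.** *Let $kt\le d+1$, and let $R$ be $kt$-perfect; for instance, $R=V$. Then $R$ can be partitioned in polynomial time into $k$ $t$-perfect sets whose sizes differ by at most one.*

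*Proof.* We use induction on $k$, the case $k=1$ being trivial. Put $q=\lfloor|R|/k\rfloor$, and run Greedy Selection in $R$ with $t_1=\dots=t_k=t$. If all the resulting sets have size at most $q$, pad them with the unused vertices to sizes $q$ or $q+1$.

Otherwise one of the sets has size greater than $q$. The smallest has size at most $q$, as the sets are disjoint. By Lemma 3.1, $R$ contains a $t$-frugal $t$-perfect set $S$ of size exactly $q$. By Lemma 2.2, $R\setminus S$ is $(k-1)t$-perfect. Its size lies between $(k-1)q$ and $(k-1)(q+1)$, so the induction hypothesis splits it into $k-1$ $t$-perfect sets of sizes $q$ or $q+1$. ∎

For campaigns with unequal shares we work with $R=V$. We need to know more about what a frugal perfect set leaves behind.

**Lemma 3.3.** *Let $t_i\le\alpha_i(d+1)$ for $1\le i\le k$, where $\alpha_i\ge0$, $\sum_i\alpha_i\le1$ and $\alpha_1<1$. Let $S$ be $t_1$-frugal and $t_1$-perfect. There are a digraph $G'$ on $V\setminus S$, with in-degrees $d'$, and threshold functions $t'_2,\dots,t'_k$ on it, such that for every $i\ge2$:*

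1. *$t'_i\le\frac{\alpha_i}{1-\alpha_1}(d'+1)$;*
2. *every $t'_i$-perfect set of $G'$ is $t_i$-perfect in $G$.*

*Proof.* Let $s_1,\dots,s_p$ be a frugal ordering of $S$, and put $A_j=\langle\{s_1,\dots,s_j\}\rangle_{t_1}$ for $0\le j\le p$. Define the *blocks* $C_0=A_0$ and $C_j=A_j\setminus(A_{j-1}\cup\{s_j\})$ for $j\ge1$. Since $A_p=V$, the sequence

$$C_0,\ \{s_1\},\ C_1,\ \dots,\ \{s_p\},\ C_p$$

partitions $V$. Let $G'$ be the disjoint union of the digraphs $G[C_j]$. For $v\in C_j$, let $\ell(v)$ be the number of in-neighbors of $v$ that come after $C_j$ in the sequence, and put $t'_i(v)=\max\{t_i(v)-\ell(v),0\}$.

A vertex $v\in C_j$ with $j\ge1$ is outside $A_{j-1}$, so it has at most $t_1(v)-1$ in-neighbors in that set. Counting $s_j$ too, at most $t_1(v)$ of its in-neighbors come before its block. This also holds for $j=0$. Hence

$$d'(v)+\ell(v)+1\ \ge\ d(v)+1-t_1(v)\ \ge\ (1-\alpha_1)(d(v)+1).$$

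With $\beta=\alpha_i/(1-\alpha_1)\le1$, we get $t_i(v)\le\beta\,(d'(v)+1)+\ell(v)$. This proves the first claim.

For the second claim, take a $t'_i$-perfect set of $G'$ and activate the sequence from right to left. When everything after $C_j$ is active, each $v\in C_j$ needs only $t'_i(v)$ more active in-neighbors, so the seeds in $C_j$ activate all of $C_j$. The vertex $s_j$ is outside $A_{j-1}$, so at most $t_1(s_j)-1$ of its in-neighbors come before it. At least $d(s_j)+1-t_1(s_j)\ge t_i(s_j)$ come after it, and it is activated in its turn. ∎

**Theorem 3.4.** *Let $t_i\le\alpha_i(d+1)$ for $1\le i\le k$, where $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$. Then one can find in polynomial time pairwise disjoint sets $S_1,\dots,S_k$ such that each $S_i$ is $t_i$-perfect and $|S_i|\le\lceil\alpha_in\rceil$.*

*Proof.* We may take $\alpha_i=\max_v t_i(v)/(d(v)+1)$, which is rational. We use induction on $k$; the case $k=1$ is (1). Run Greedy Selection in $V$. If all the sets meet their bounds, we are done.

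Otherwise, after renumbering, we have a $t_1$-frugal $t_1$-perfect set of size greater than $q=\lceil\alpha_1n\rceil$. In particular $\alpha_1<1$. By (1) we can also find a $t_1$-perfect set of size at most $q$, and inside it a frugal one. Lemma 3.1 now gives a $t_1$-frugal $t_1$-perfect set $S_1$ of size exactly $q$.

Apply Lemma 3.3 to $S_1$. The digraph $G'$ has $n-q\le(1-\alpha_1)n$ vertices, and the new shares $\alpha_i/(1-\alpha_1)$, $i\ge2$, add up to at most one. By induction, $V\setminus S_1$ contains disjoint $t_i$-perfect sets $S_2,\dots,S_k$ with

$$|S_i|\le\Big\lceil\frac{\alpha_i}{1-\alpha_1}(n-q)\Big\rceil\le\lceil\alpha_in\rceil .\qquad∎$$

**Remark.** Disjoint copies of $K_{d+1}$ with constant thresholds $t_i=\alpha_i(d+1)$ attain all these bounds. Theorem 3.4 measures each campaign by its largest share. When the shares vary between vertices, we do not know whether $\sum_it_i\le d+1$ guarantees disjoint sets of sizes at most $\lceil\sum_vt_i(v)/(d(v)+1)\rceil$.

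### 3.1 Overlapping target sets

If every campaign uses the permutation of [1], then $v$ is a seed $\sum_it_i(v)/(d(v)+1)$ times in expectation. We show that this number, rounded up, can be guaranteed at all vertices simultaneously. Like the arguments in [8, 9], the proof deletes one vertex at a time. The new point is the choice of a vertex that suits all the campaigns.

**Theorem 3.5.** *Let $t_i\le d+1$ for $1\le i\le k$. Then one can find in polynomial time sets $S_1,\dots,S_k$ such that each $S_i$ is $t_i$-perfect and each vertex $v$ belongs to at most*

$$\Big\lceil\frac{t_1(v)+\dots+t_k(v)}{d(v)+1}\Big\rceil$$

*of them.*

*Proof.* We use induction on $n$, starting from the empty digraph. Let $b(v)$ be the displayed number, and let $P(v)=\{i:t_i(v)>0\}$. Since $t_i\le d+1$, we have $b(v)\le|P(v)|$.

Choose a vertex $v$ that minimizes $|P(v)|-b(v)$. At most $b(v)$ indices satisfy $t_i(v)=d(v)+1$, so some set $C\subseteq P(v)$ of size $b(v)$ contains all of them. Put $L=P(v)\setminus C$. The vertex $v$ will be a seed for the campaigns in $C$, and will be activated last in those in $L$.

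Let $G'=G-v$, with in-degrees $d'$. For each out-neighbor $w$ of $v$ put

$$t'_i(w)=\begin{cases}\min\{t_i(w),\,d(w)\},& i\in L,\\ \max\{t_i(w)-1,\,0\},& i\notin L,\end{cases}$$

and keep all the other thresholds. Then $t'_i\le d'+1$. For an out-neighbor $w$, the choice of $v$ gives $|P(w)\setminus L|\ge|P(w)|-|L|\ge b(w)$. So at least $b(w)$ thresholds of $w$ have dropped, and

$$\sum_it'_i(w)\le b(w)(d(w)+1)-b(w)=b(w)(d'(w)+1).$$

By induction, $G'$ has $t'_i$-perfect sets $S'_i$ that use every vertex $w$ at most $b(w)$ times. Let $S_i=S'_i\cup\{v\}$ for $i\in C$, and $S_i=S'_i$ otherwise.

If $i\notin L$, then $v$ is a seed or has threshold zero. It is active without help, which makes up for the lowered thresholds, so $S_i$ is $t_i$-perfect. If $i\in L$, then any vertex $w$ whose threshold was lowered has $t'_i(w)=d'(w)+1$, and must belong to $S'_i$. Hence $S_i$ activates $V\setminus\{v\}$ under $t_i$. It then activates $v$, because $t_i(v)\le d(v)$. ∎

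**Note.** Cliques with constant thresholds show that the bound is tight. Taking $k$ copies of $t$, with $k$ divisible by every $d(v)+1$, and averaging gives (1) and its weighted version. Taking $t_i=d+1-f_i$, where $0\le f_i\le d+1$ and $\sum_if_i\ge d+1$, shows that the complements of the $S_i$ cover $V$. This is the greedy bound for partitions into degenerate subgraphs, which includes coloring a graph of maximum degree $\Delta$ with $\Delta+1$ colors.

## 4 Bounds in Terms of Feedback Vertex Sets

A set is $d$-perfect exactly when it meets every directed cycle. Indeed, no vertex of an unseeded cycle can be the first of that cycle to become active, while an acyclic remainder is activated in topological order. Thus $m(d)$ is the size $\operatorname{fvs}(G)$ of a minimum feedback vertex set. For an undirected graph, whose edges are cycles of length two, this is the vertex cover number. Corollary 2.4 gives the following.

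**Corollary 4.1.** *If $kt\le d$ for a positive integer $k$, then $m(t)\le\operatorname{fvs}(G)/k$.*

For example, a bipartite graph with even degrees has a perfect set of size at most $n/4$ under the majority thresholds $d/2$. A bipartite $d$-regular graph has an $r$-perfect set of size at most $rn/(2d)$ whenever $r$ divides $d\ge1$. Disjoint copies of $K_{d,d}$ show that both bounds are tight.

In view of (1), one might expect the thresholds $\lfloor\rho d\rfloor$ to need only about $\rho\cdot\operatorname{fvs}(G)$ seeds for every $\rho$. In digraphs this is false unless $1/\rho$ is an integer. The recursion in the following construction is the familiar one for interpolation by near-unanimity functions [2].

**Theorem 4.2.** *Let $0<\rho\le1$ and $k=\lfloor1/\rho\rfloor$. Every digraph satisfies $m(\lfloor\rho d\rfloor)\le\operatorname{fvs}(G)/k$. The factor $1/k$ cannot be lowered, even for digraphs in which all in-degrees are equal.*

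*Proof.* The inequality is Corollary 4.1. For the converse, note that $\rho>1/(k+1)$. Choose a positive integer $a$ with $\rho(k+1)a\ge a+1$, and put $D=(k+1)a$. All in-degrees will be $D$, so all thresholds will be $\lfloor\rho D\rfloor>a$.

Let $s$ be a positive integer, let $R$ be a set of $ks+D$ vertices, and let $\mathcal X$ be the family of all $s$-subsets of $R$. For each nonempty $\mathcal Y\subseteq\mathcal X$ we build a gadget $H(\mathcal Y)$. It is an acyclic digraph on new vertices, with a distinguished root, whose vertices take their in-neighbors from the gadget and from $R$. It has the following property:

(∗) If $Y\in\mathcal Y$ and the gadget contains no seed, then its root stays inactive as long as all the active vertices of $R$ lie in $Y$.

If $|\mathcal Y|\le k$, the gadget is a single vertex with $D$ in-neighbors in $R\setminus\bigcup\mathcal Y$, and (∗) is clear. Otherwise pick distinct $Y_0,\dots,Y_k\in\mathcal Y$. For each $j$ take $a$ disjoint copies of $H(\mathcal Y\setminus\{Y_j\})$, and make their $D$ roots the in-neighbors of a new root. Any $Y\in\mathcal Y$ belongs to $\mathcal Y\setminus\{Y_j\}$ for all but at most one $j$. By induction, at most $a$ in-neighbors of the new root can be active in the situation of (∗). This proves (∗).

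To obtain $G$, give each $r\in R$ its own $D$ copies of $H(\mathcal X)$, and make their roots the in-neighbors of $r$. Then $G-R$ is acyclic, so $\operatorname{fvs}(G)\le ks+D$.

Let $S$ be any set of at most $s$ vertices. Choose $Y\in\mathcal X$ containing every $r\in R$ for which $S$ contains $r$ or a vertex of one of its gadgets. Suppose that some vertex of $R\setminus Y$ becomes active, and consider the earliest one. Its gadgets contain no seed, so by (∗) all its in-neighbors were inactive, a contradiction. Hence $S$ is not perfect, and

$$\frac{m(\lfloor\rho d\rfloor)}{\operatorname{fvs}(G)}\ge\frac{s+1}{ks+D}.$$

The right-hand side tends to $1/k$ as $s$ grows. ∎

**Remark.** In digraphs, then, the majority thresholds $\lfloor d/2\rfloor$ need at most half as many seeds as unanimity, while any fixed larger fraction can need almost as many as unanimity. The construction also shows that Theorem 3.4, unlike Theorem 3.2, does not extend from $V$ to an arbitrary perfect set $R$ with bounds proportional to $|R|$.
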